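# Generic Low Rank and Dense Quantized Decomposition in Polynomial Time from High-Precision Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Standard guarantees for separating a low rank matrix from gross errors need the errors to be sparse or random. We show that neither property is needed when the errors are quantized and polynomially many bits of each data entry are accurate. Let $L$ be an $m\times n$ matrix of rank $r<mn/(m+n)$, which means $r<n/2$ in the square case. Assume that its two factors have bounded norm and independent entries with bounded densities. With high probability, one polynomial-time algorithm recovers $E$ exactly from $L+E$ for all rational matrices $E$ with a bounded common denominator. The error may occupy every entry and may depend on $L$. The algorithm follows a decreasing smoothing parameter and certifies that its output globally minimizes a smoothed rank objective. Its rank threshold is sharp as the precision grows. A second algorithm treats errors with $q$ unknown real values when $8q(r+q)\le\min(m,n)$. For errors independent of $L$, it allows order $\min(m,n)/r$ distinct values in each row and column. Finally, tolerating inverse-polynomial additive noise for all integer errors would solve the continuous learning with errors problem.**

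***Index Terms*—Graduated non-convexity, lattice basis reduction, low rank recovery, quantized errors, robust PCA, smoothed rank.**

## I. Introduction

Background modeling, shadow removal and matrix compression all ask for the components of a matrix

$$Y=L_o+E_o+N\in\mathbb R^{m\times n}. \tag{1}$$

Here $L_o$ has low rank $r$, $E_o$ is a gross error, and $N$ is a small perturbation that includes rounding. The error is usually taken to be sparse. Zarmehi, Amini and Marvasti [1] replace the rank and the number of non-zero entries by smooth functions of width $\delta$, and they follow a minimizer while $\delta$ decreases geometrically. Their experiments succeed at linear rank, even when the errors copy the signs of $L_o$. Their analysis takes for granted that every inner loop reaches a global minimum.

The synthetic problems of [1] have two further properties: the errors take only the values $0$ and $\pm\sigma$, and the data are accurate to many digits. This paper asks what these properties are worth. Sparsity alone cannot handle more than $(m-r)(n-r)$ errors. Beyond that number, a generic $L_o$ can be moved among the matrices of rank $r$ without changing an uncorrupted entry. This is the dimension count behind matrix rigidity [2]. We show that quantized errors can be removed efficiently even when all $mn$ entries are corrupted by an adversary.

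### A. Approach

The homographic smoothed rank of [1] is $R_t(X)=\sum_j\sigma_j(X)^2/(\sigma_j(X)^2+t^2)$. We integrate it over all widths above $\delta$ and replace the sparsity penalty by an arithmetic one:

$$\underset{E\in\mathbb Q^{m\times n}}{\operatorname{argmin}}\quad F_\delta(E)=\int_\delta^\infty R_t(Y-E)\,\frac{dt}{t}+\ln\operatorname{ind}(E). \tag{2}$$

Here $\operatorname{ind}(E)$ is the index of $\{z\in\mathbb Z^n:Ez\in\mathbb Z^m\}$ in $\mathbb Z^n$. It equals $1$ for every integer matrix. The function $F_\delta$ turns out to be the logarithm of the volume of a sublattice of one known lattice. The inner loop can therefore use lattice reduction in place of gradient steps.

Assume that the factors of $L_o$ have independent entries, and that $\kappa\ge m+n$ bounds their densities and their norms. The first three results below hold with high probability, and their running times depend on $\kappa$ only through $\log\kappa$.

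1. If $r<mn/(m+n)$ and $Y$ has polynomially many accurate bits, then every $E_o$ with a common denominator at most $\kappa$ is the unique solution of (2). It is found in polynomial time, without knowledge of the rank or the denominator (Theorem 1).
2. If $r\le\min(m,n)/3$ is known, then $O(r+\log\kappa)$ accurate bits suffice for the same errors, and the time is linear in $mn$ up to factors polynomial in $r$ and the bit lengths (Corollary 1).
3. With known rank and polynomially many accurate bits, the error values may be unknown real numbers. An adversary may choose $q$ values and place them anywhere if $8q(r+q)\le\min(m,n)$. An error independent of $L_o$ may have different sets of $q$ values in different rows and columns if $8q(r+1)\le\min(m,n)$ (Theorem 2).
4. Under a standard lattice assumption, no polynomial-time algorithm handles all integer errors with only $O(\log r)$ accurate bits, even for Gaussian factors and $m=n=3r$ (Theorem 3).

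### B. Related Works

Principal Component Pursuit recovers a $\mu$-incoherent $n\times n$ matrix of rank $O(n/(\mu\log^2n))$ from a small constant fraction of randomly placed errors [3]. With random signs, any fixed fraction below one is possible [4]. For arbitrary supports, the guarantees of [5]–[7] allow up to order $n/(\mu r)$ errors in each row and column. Independent symmetric errors on almost all entries permit consistent estimation [8]. Recent studies of non-convex formulations keep the sparse model [9], [10]. These works allow arbitrary real error values, and several tolerate much larger $N$, so our theorems do not contain them. In the quantized case we remove all conditions on the support and the signs, and we reach half of the full rank.

The LLL algorithm [11] is known to solve high-precision problems in which the continuous part is given. Examples are regression with a known design [12], regression modulo one [13], and finding a discrete vector in a known subspace [14], [15]. The problem in [13] is essentially (1) with one factor of $L_o$ revealed. Here neither factor is known. Integer-forcing decoders undo modulo reduction when the covariance is known [16], and our use of transference follows their analysis [17]. Romanov and Ordentlich study blind versions for independent Gaussian samples, with far more noise than we allow [18], [19]. We know of no earlier polynomial-time guarantee for arbitrary integer errors on a single square matrix of linear rank.

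Several ideas that we use come from number theory and cryptanalysis. Finding a hidden sublattice through its short vectors underlies the orthogonal lattice attack [20], [21] and the attack on overstretched NTRU [22]. Feeding precision gradually to LLL appears in [23]. The inequality $r<mn/(m+n)$ says that the matrices within rank $r$ of $E_o$ lie in a constraining pencil, in the sense of Aka, Breuillard, Rosenzweig and de Saxcé [24]. They determine the almost sure Diophantine exponents of such families. Our contribution is the decomposition algorithms, their guarantees at finite precision and uniformly over the error, and the treatment of unknown real values.

### C. Outline

Section II gives the lattice facts and the data model. Section III describes the two algorithms, and Section IV proves their guarantees. Section V treats the limits on rank and precision, and some applications. Section VI concludes.

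## II. Preliminaries

### A. Notations

We put $\ell=m+n$. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a matrix $X$, $\sigma_j(X)$ is its $j$-th largest singular value, $X^+$ is its pseudo-inverse, and $X_I$ consists of its rows with indices in $I$. The input $Y$ is rational, since its rounding is part of $N$. The final width is $\delta=2^{-p}$ for an integer $p\ge0$. Polynomial time means polynomial in $p$, $\log\kappa$ and the bit length of $Y$.

### B. Lattices

A lattice with basis $b_1,\dots,b_k$ and Gram–Schmidt vectors $b_1^*,\dots,b_k^*$ has volume $\prod_j\|b_j^*\|$. If the last non-zero coordinate of a lattice vector in this basis has index $i$, then the vector is at distance at least $\|b_i^*\|$ from the span of $b_1,\dots,b_{i-1}$.

For a rational lattice, the LLL algorithm computes in polynomial time a *reduced* basis with the following properties [11].

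- **(L1)** For $j\le i$, we have $\|b_j^*\|\le2^{(i-j)/2}\|b_i^*\|$ and $\|b_j\|\le2^{k/2}\|b_i^*\|$. Also, $\|b_i\|\le\|b_i^*\|+\frac12\sum_{j<i}\|b_j^*\|$.
- **(L2)** If the lattice has $t$ linearly independent vectors of norm at most $H$, then $\|b_j\|\le2^{k/2}H$ for $j\le t$.

We also use Banaszczyk's transference theorem [25].

- **(L3)** Let a basis of a rank $k$ lattice have Gram matrix $Q$. If $y^TQ^{-1}y>\varepsilon^2$ for all non-zero $y\in\mathbb Z^k$, then the lattice has $k$ linearly independent vectors of norm at most $k/\varepsilon$.

### C. The Data Model

**Assumption 1.** We have $L_o=AB^T$ with $A\in\mathbb R^{m\times r}$, $B\in\mathbb R^{n\times r}$ and $1\le r\le\min(m,n)$. All entries of $A$ and $B$ are independent, and each has a density bounded by an integer $\kappa\ge\max(16,\ell)$. We write $\mathcal B$ for the event that $\|A\|_F\le\kappa$ and $\|B\|_F\le\kappa$, and we put $\pi_\kappa=1-\Pr(\mathcal B)$.

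The square Gaussian model of [1] satisfies this for every $\kappa\ge\max(16,2n)$, with $\pi_\kappa\le1/\kappa$ by Markov's inequality. Arbitrary factors of Frobenius norm at most $\kappa/2$ satisfy it with $\pi_\kappa=0$ after independent uniform perturbations from $[-1/(2\kappa),1/(2\kappa)]$. Since $\kappa$ may be exponentially large, the model includes very coherent and very ill-conditioned matrices. Some genericity is necessary, because an integer $L_o$ cannot be told from an integer error.

**Definition 1.** A vector $e\in\mathbb R^k$ *has $q$ levels* if $e=M^T\theta$ for some $\theta\in\mathbb R^q$ and some $M\in\mathbb Z^{q\times k}$ with entries in $[-\kappa,\kappa]$. For $q,h\ge1$, a fixed set $\mathbb E\subseteq\mathbb R^{m\times n}$ is a *$(q,h)$-family* if

1. every row and column of every member has $q$ levels, and
2. $\mathbb E$ is covered by at most $\kappa^{2mn}$ linear subspaces of dimension at most $h$.

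**Remark 1.** A vector with at most $q$ distinct non-zero absolute values has $q$ levels. Counting patterns gives the following examples, for $q\le\kappa$.

- (a) All matrices with at most $q$ distinct non-zero absolute values form a $(q,q)$-family.
- (b) All real multiples of integer matrices with entries in $[-\kappa,\kappa]$ form a $(1,1)$-family.
- (c) Fix any set $\Theta$ of at most $\kappa^2$ real numbers. The matrices with entries in $\Theta$ and at most $q$ distinct non-zero values in each row and column form a $(q,1)$-family. Since $mn\le\kappa^2$, this covers any single real matrix with that property which is chosen independently of $L_o$.

## III. Proposed Algorithms

### A. Main Idea

For $z\in\mathbb Z^n$ and $w\in\mathbb Z^m$, put

$$v_\delta(z,w)=\big(z,\ (Yz-w)/\delta\big)\in\mathbb R^\ell .$$

These vectors form a lattice $\Gamma_\delta$ of rank $\ell$ and volume $\delta^{-m}$. Each rational matrix $E$ determines the rank $n$ sublattice

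$$\mathbb W_\delta(E)=\{v_\delta(z,Ez):\ z\in\mathbb Z^n,\ Ez\in\mathbb Z^m\}.$$

It is the image of a subgroup of index $\operatorname{ind}(E)$ in $\mathbb Z^n$ under the map $z\mapsto(z,(Y-E)z/\delta)$. Since $\int_\delta^\infty\frac{\sigma^2}{\sigma^2+t^2}\frac{dt}t=\frac12\ln(1+\sigma^2/\delta^2)$, we obtain

$$\operatorname{vol}\mathbb W_\delta(E)=\operatorname{ind}(E)\prod_j\Big(1+\frac{\sigma_j(Y-E)^2}{\delta^2}\Big)^{1/2}=e^{F_\delta(E)}. \tag{3}$$

The true sublattice has volume of order $\delta^{-r}$, which suggests basis vectors of length $\delta^{-r/n}$. The volume of $\Gamma_\delta$ suggests length $\delta^{-m/\ell}$. The first length is much smaller when

$$\gamma=\frac m{m+n}-\frac rn \tag{4}$$

is positive. LLL loses a factor exponential in $\ell$, but this factor does not depend on $\delta$. Polynomially many halvings of $\delta$ overcome it.

When the error values are unknown real numbers, $E_oz$ no longer lies in a known lattice. However, a few rows of $E_o$ vanish on a common subspace defined by a few integer equations. Lattice reduction finds a large subspace on which these rows nearly vanish. There the corresponding rows of $Y$ reveal those of $L_o$.

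### B. The Algorithms

**Algorithm 1** (rational errors)

1. **Input:** $Y$ and $\delta=2^{-p}$.
2. Let $(z_j,w_j)$, $j=1,\dots,\ell$, be the standard basis of $\mathbb Z^n\times\mathbb Z^m$.
3. **For** $i=0,\dots,p$: put $\delta_i=2^{-i}$, apply LLL to the basis $b_j=v_{\delta_i}(z_j,w_j)$, and update the pairs $(z_j,w_j)$ accordingly.
4. If $z_1,\dots,z_n$ are linearly dependent, report failure.
5. **Return** $\hat E=[w_1\cdots w_n][z_1\cdots z_n]^{-1}$ and $\hat L=Y-\hat E$.

**Remark 2.** Apply (L2) to the images of the standard basis. It shows that the pairs $(z_j,w_j)$ have polynomial bit length after every round. Hence the algorithm runs in polynomial time. The analysis uses only that the last basis is reduced.

For the second algorithm, put $K=\kappa^{\ell^2}$ and $s=2r+h$. Let $Y_0$ denote the first $r$ rows of $Y$.

**Algorithm 2** (unknown real levels)

1. **Input:** $Y$, $r$, $h$, $\kappa$ and $\delta$.
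2. Let $H$ be the least power of two with $H\ge K^{10}\delta^{-4r/(3n)}$.
3. **For** $i=1,\dots,m$:
   - Put $I=\{1,\dots,s-1\}\cup\{\max(i,s)\}$.
   - Compute a reduced basis $b_j=(z_j,Y_Iz_j/\delta)$ of $\{(z,Y_Iz/\delta):z\in\mathbb Z^n\}$.
   - Let $k$ be the largest index with $\|b_k^*\|\le H$, or $0$ if there is none. Let $P_i$ be the orthogonal projector onto the span of $z_1,\dots,z_k$.
   - Let row $i$ of $\hat C$ be $(Y_{\{i\}}P_i)(Y_0P_i)^+$.
4. Apply steps 2 and 3 to $Y^T$, with $m$ and $n$ exchanged, and call the resulting $n\times r$ matrix $\hat D$.
5. **Return** $\hat L=\hat C\,(Y_0P_1)(\hat D^TP_1)^+\hat D^T$ and $\hat E=Y-\hat L$, with $P_1$ from step 3.

All operations are rational, and the time is polynomial.

## IV. Recovery Analysis

Assumption 1 is in force in this section. A statement holds *up to probability $\varepsilon$* if the probability that $\mathcal B$ occurs and the statement fails is at most $\varepsilon$.

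### A. Probabilistic Lemmas

**Lemma 1.** *Let $G\in\mathbb R^{k\times r}$ have independent entries with densities bounded by $\phi\ge\max(16,r)$. Fix $x\in\mathbb R^r$.*

*(a) If $0<\eta\le1/2$, then*
$$\Pr\big(\|G\|_F\le\phi,\ \operatorname{dist}(Gx,\mathbb Z^k\setminus\{0\})\le\eta\big)\le(\phi^4\eta)^k.$$

*(b) If $x\ne0$, $\eta>0$, and $U\subseteq\mathbb R^k$ is a fixed subspace of dimension at most $h\le k$, then*
$$\Pr\big(\|G\|_F\le\phi,\ \operatorname{dist}(Gx,U)\le\eta\big)\le(2\phi^3)^k(\eta/\|x\|)^{k-h}.$$

*(c) If $k\ge r$ and $t>0$, then $\Pr(\sigma_r(G)\le t)\le2\phi^3t$.*

*Proof.* For $x\neq0$, the coordinates of $Gx$ are independent. Each has density at most $\phi/\|x\|_\infty\le\phi\sqrt r/\|x\|\le\phi^2/\|x\|$.

(a) The event is empty unless $\phi\|x\|\ge1/2$. On the event, each coordinate of $Gx$ has absolute value at most $\phi\|x\|$ and lies within $\eta$ of an integer. At most $2\phi\|x\|+2\le6\phi\|x\|$ integers are relevant. Each coordinate therefore lies in a fixed set of length at most $12\phi\|x\|\eta$. This has probability at most $12\phi^3\eta\le\phi^4\eta$, and independence gives the bound.

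(b) Enlarge $U$ to dimension $h$. On the event, $Gx$ lies in a fixed box of volume $(2\phi\|x\|)^h(2\eta)^{k-h}$. Multiply this by the bound $(\phi^2/\|x\|)^k$ on the joint density.

(c) Deleting rows does not increase $\sigma_r$, so let $k=r$. If $\sigma_r(G)\le t$, then some row is within $\sqrt r\,t$ of the span of the others. Condition on the others and project this row onto a unit normal of their span. A union bound over the rows gives $r\cdot2\sqrt r\,t\cdot\phi\sqrt r\le2\phi^3t$. ∎

The next lemma supplies a full set of short vectors.

**Lemma 2.** *Let $G$ be as in Lemma 1, with $r\le k\le\phi$. Except with probability at most $\phi^{-k}$, either $\|G\|_F>\phi$, or there are $k$ linearly independent $z\in\mathbb Z^k$ with*
$$\|(z,G^Tz/\delta)\|\le\phi^9\delta^{-r/k}.$$

*Proof.* The Gram matrix of this lattice is $Q=I_k+GG^T/\delta^2$. Put $\varepsilon=\phi^{-8}\delta^{r/k}$. Suppose that $\|G\|_F\le\phi$ and that the required vectors do not exist. By (L3), some non-zero $y\in\mathbb Z^k$ has $y^TQ^{-1}y\le\varepsilon^2$. Put $y'=Q^{-1}y$ and $x=G^Ty'/\delta^2$. Then

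$$y=y'+Gx,\qquad \|y'\|^2+\delta^2\|x\|^2=y^TQ^{-1}y\le\varepsilon^2.$$

Fix an $(\varepsilon/\phi)$-net of the ball of radius $\varepsilon/\delta$ in $\mathbb R^r$ with at most $(1+2\phi/\delta)^r\le(\phi^2/\delta)^r$ points. Some net point $x'$ satisfies $\|Gx'-y\|\le2\varepsilon$. By Lemma 1(a), the probability of this is at most

$$(\phi^2/\delta)^r(2\phi^4\varepsilon)^k=\phi^{2r}(2\phi^{-4})^k\le\phi^{-k}.\qquad ∎$$

### B. Rational Errors

Call a pair $(E_o,N)$ *admissible* if $\|N\|\le\delta$ and $dE_o\in\mathbb Z^{m\times n}$ for some integer $1\le d\le\kappa$. There is no bound on the size of $E_o$.

**Lemma 3.** *Put $H_1=\kappa^{-7}\delta^{-m/\ell}$ and assume $H_1\ge1$. Up to probability $\kappa^{-n}$, for all admissible pairs, every vector of $\Gamma_\delta$ of norm at most $H_1$ belongs to $\mathbb W_\delta(E_o)$.*

*Proof.* Suppose that $\|v_\delta(z,w)\|\le H_1$ and $w\ne E_oz$. Then $\|z\|\le H_1$, and $u=d(w-E_oz)$ is a non-zero integer vector. Moreover,

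$$\|A(dB^Tz)-u\|=d\,\|Yz-w-Nz\|\le2\kappa\delta H_1\le\tfrac12 .$$

Thus $A(dB^Tz)$ is within $2\kappa\delta H_1$ of $\mathbb Z^m\setminus\{0\}$. This last event involves neither $E_o$ nor $N$. There are at most $\kappa(3H_1)^n$ choices of $(d,z)$. Condition on $B$ and apply Lemma 1(a) to $A$. The total probability is at most

$$\kappa(3H_1)^n(2\kappa^5\delta H_1)^m\le\kappa(\kappa^6H_1)^\ell\delta^m=\kappa^{1-\ell}\le\kappa^{-n}.\qquad ∎$$

The following certificate can be checked from the final basis. It needs no assumption on $Y$.

**Lemma 4.** *Suppose that Algorithm 1 returns $\hat E$ and that its final basis satisfies*

$$\min_{i>n}\|b_i^*\|>\max_{j\le n}\|b_j^*\|. \tag{5}$$

*Then $\hat E$ is the unique minimizer of $F_\delta$ over $\mathbb Q^{m\times n}$.*

*Proof.* The vectors $b_1,\dots,b_n$ lie in the rank $n$ lattice $\mathbb W_\delta(\hat E)$. They are part of a basis of $\Gamma_\delta$, so they generate it. Its volume is therefore $\prod_{j\le n}\|b_j^*\|$.

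Let $E\neq\hat E$ be rational. By the Hermite normal form, $\mathbb W_\delta(E)$ has a basis whose last non-zero coordinates, relative to $b_1,\dots,b_\ell$, have indices $i_1<\dots<i_n$. Its volume is at least $\prod_j\|b_{i_j}^*\|$. The two sublattices span the graphs of different linear maps, so $i_n>n$. By (5), the volume of $\mathbb W_\delta(E)$ is strictly larger. Now use (3). ∎

**Theorem 1.** *Let Assumption 1 hold with $r<mn/(m+n)$, and let*

$$\log_2\frac1\delta\ \ge\ \frac{m+n+20\log_2\kappa}{\gamma}. \tag{6}$$

*With probability at least $1-\pi_\kappa-2\kappa^{-n}$, the following holds simultaneously for all $E_o$ with a common denominator at most $\kappa$ and all $N$ with $\|N\|\le\delta$. Algorithm 1 returns $\hat E=E_o$, so that $\|\hat L-L_o\|\le\delta$. Its final basis satisfies (5), and $E_o$ is the unique solution of (2).*

Since $\gamma\ge1/(n\ell)$ whenever $\gamma>0$, condition (6) asks for polynomially many bits in the whole range of ranks.

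*Proof.* Put $H_0=\kappa^{12}\delta^{-r/n}$ and $T=2^{\ell/2}H_0$. By (6), $H_1/H_0=\kappa^{-19}\delta^{-\gamma}\ge2^\ell\kappa$. Hence

$$H_1\ge2^{\ell/2}\kappa T>T\ge1 .$$

Up to probability $2\kappa^{-n}$, we have both the conclusion of Lemma 3 and the short vectors of Lemma 2 for $G=B$ and $\phi=\kappa$. Assume these and $\mathcal B$, and take any admissible pair.

Each of the $n$ vectors $z$ from Lemma 2 gives a vector

$$v_\delta(dz,dE_oz)=d\,\big(z,\ (AB^Tz+Nz)/\delta\big)\in\Gamma_\delta .$$

These are linearly independent, and their norms are at most $\kappa(\kappa+2)\kappa^9\delta^{-r/n}\le H_0$. By (L2), $\|b_j\|\le T$ for $j\le n$. Lemma 3 then gives $w_j=E_oz_j$ for $j\le n$. These $b_j$ are independent and depend linearly on the $z_j$, so $z_1,\dots,z_n$ are independent. Thus $\hat E=E_o$.

Since $\mathbb W_\delta(E_o)$ has rank $n$, it does not contain $b_{n+1}$. Hence $\|b_{n+1}\|>H_1$, and (L1) gives

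$$\|b_{n+1}^*\|>H_1-nT/2\ge2^{\ell/2}T .$$

Applying (L1) again gives $\|b_i^*\|>T$ for all $i>n$. This proves (5), and Lemma 4 completes the proof. ∎

For smaller ranks, the precision depends mainly on $r$.

**Corollary 1.** *Let Assumption 1 hold with known $r\le\min(m,n)/3$, and let $\delta\le2^{-36r}\kappa^{-120}$. With probability at least $1-\pi_\kappa-2/\kappa$, $E_o$ is recovered exactly for all admissible pairs. The time is $mn$ times a polynomial in $r$, $p$ and the largest bit length of an entry of $Y$.*

*Proof.* Cover $Y$ by at most $mn\le\kappa^2$ submatrices of size $3r\times3r$, and run Algorithm 1 on each. For each submatrix, $\gamma=1/6$ and (6) holds. The event $\mathcal B$ implies the norm bounds for the factors of all submatrices. By the proof of Theorem 1, each run succeeds up to probability $2\kappa^{-3r}$. A union bound finishes the proof. ∎

### C. Unknown Real Levels

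In this subsection $\min(m,n)\ge8q(r+h)$, and $\mathbb E$ is a $(q,h)$-family. In particular,

$$qs\le n/4,\qquad qr\le n/8. \tag{7}$$

We write $a\lesssim b$ if $a\le K^{c\ell}b$ for an absolute constant $c$. To keep subscripts short, we write $E$ for $E_o$.

**Lemma 5.** *Up to probability $3K^{-1/2}$, for all $E\in\mathbb E$, all $\|N\|\le\delta$ and all $i$, step 3 of Algorithm 2 gives*

$$\sigma_r(B^TP_i)\ge K^{-6},\qquad \|(Y_I-A_IB^T)P_i\|\lesssim\delta^{1/6}. \tag{8}$$

*Proof.* We work on $\mathcal B$. Let $S$ be the range of $P_i$. Every lattice vector of norm at most $H$ lies in the span of $b_1,\dots,b_k$, so its $z$-part lies in $S$. By (L1),

$$\|b_j\|\le T:=2^{n/2}H\le K^{11}\delta^{-4r/(3n)}\qquad(j\le k). \tag{9}$$

*Step 1: $S$ is large.* Fix any $M\in\mathbb Z^{qs\times n}$ with entries in $[-\kappa,\kappa]$. Let $f$ be its rank and put $d=n-f$. By (7), $d\ge3n/4$.

By Cramer's rule, $\ker M$ has a basis matrix $Z\in\mathbb Z^{n\times d}$ with $Z_J=\Delta I_d$, for some set $J$ of $d$ rows and some non-zero integer $\Delta$. Up to sign, the non-zero entries of $Z$ are $f\times f$ minors of $M$. If $f=0$, take $Z=I_n$. The minors have absolute value at most $\kappa^{2f}$, so $\|Z\|_F\le\kappa^{n/2+1}$.

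Condition on the rows of $B$ outside $J$. Then $G=Z^TB$ is $\Delta B_J$ plus a fixed matrix. Its entries are independent, with densities at most $K$, and $\|G\|_F\le K$ on $\mathcal B$. Apply Lemma 1(c) and Lemma 2 with $\phi=K$. Up to probability $2/K$, we have $\sigma_r(G)\ge K^{-5}$, and there are $d$ independent $z'\in\mathbb Z^d$ with

$$\|(z',G^Tz'/\delta)\|\le K^9\delta^{-r/d}.$$

There are at most $(2\kappa+1)^{qsn}\le K^{1/2}$ matrices $M$. So these facts hold for all of them up to probability $2K^{-1/2}$.

Now let $M$ be formed by stacking the integer matrices of Definition 1 for the $s$ rows of $E_I$. Then $E_IZ=0$. Each $z=Zz'$ therefore satisfies

$$\|(z,Y_Iz/\delta)\|\le(2\|Z\|+\kappa)K^9\delta^{-r/d}\le H .$$

Hence $\ker M\subseteq S$, and $G^T=B^TP_iZ$. It follows that $\sigma_r(B^TP_i)\ge\sigma_r(G)/\|Z\|\ge K^{-6}$.

*Step 2: the two components do not cancel on short vectors.* Put

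$$\xi=2\delta T\,K^2(3T)^{n/(2r)}.$$

By (9), $\xi\lesssim\delta^{1/3}T$. Suppose that $z\in\mathbb Z^n$ satisfies $\|z\|\le T$, $\|Y_Iz\|\le\delta T$ and $\|B^Tz\|>\xi$. Let $V$ be a subspace from Definition 1 that contains $E$. Then $A_IB^Tz$ is within $2\delta T$ of the subspace $\{X_Iz:X\in V\}$, whose dimension is at most $h$.

For fixed $(I,V,z)$, condition on $B$ and apply Lemma 1(b) to $A_I$. Since $s-h=2r$, this event has probability at most

$$(2\kappa^3)^s(2\delta T/\xi)^{2r}\le K^{1-4r}(3T)^{-n}.$$

There are at most $m\kappa^{2mn}(3T)^n\le K(3T)^n$ triples. So, up to probability $K^{-2}$, no such $z$ exists for any $I$, $E$ and $N$. By (9), we then have $\|B^Tz_j\|\le\xi$ for $j\le k$, and

$$\|E_Iz_j\|\le2\delta T+\kappa\xi\lesssim\delta^{1/3}T. \tag{10}$$

*Step 3: $E_I$ is small on all of $S$.* The basis $z_1,\dots,z_k$ may be very ill-conditioned, so we pass to $q$ dimensions one row at a time. Let $e^T=\theta^TM'$ be a row of $E_I$, as in Definition 1. Then $\|M'\|\le\kappa^2$, and the vectors $u_j=M'z_j\in\mathbb Z^q$ have norm at most $\kappa^2T$.

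If all $u_j$ vanish, then $e$ vanishes on $S$. Otherwise, choose among them a basis $u_{j_1},\dots,u_{j_g}$ of their span, where $g\le q$. For a unit vector $x\in S$, write $M'x=\sum_ac_au_{j_a}$. Independent integer vectors span a parallelepiped of volume at least one. Cramer's rule and Hadamard's inequality therefore give

$$|c_a|\le\|M'x\|(\kappa^2T)^{g-1}\le\kappa^{2q}T^{q-1}.$$

Since $e^Tx=\sum_ac_a\,e^Tz_{j_a}$, the bounds (10), (9) and (7) yield

$$|e^Tx|\lesssim\delta^{1/3}T^q\lesssim\delta^{1/3-4qr/(3n)}\le\delta^{1/6}.$$

Summing over the $s$ rows and adding $\|N\|\le\delta$ proves (8). ∎

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let Assumption 1 hold, let $\mathbb E$ be a $(q,h)$-family, and suppose that*

$$8q(r+h)\le\min(m,n),\qquad \log_2(1/\delta)\ge c_0(m+n)^3\log_2\kappa .$$

*With probability at least $1-\pi_\kappa-1/\kappa$, simultaneously for all $E_o\in\mathbb E$ and all $\|N\|\le\delta$, Algorithm 2 returns $\hat L$ with $\|\hat L-L_o\|\le\delta^{1/7}$.*

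The algorithm receives $r$, $h$, $\kappa$ and $\delta$. It does not receive the family or the error values.

*Proof.* Let $A_0$ and $B_0$ be the first $r$ rows of $A$ and $B$. By Lemma 1(c), both have least singular value at least $K^{-5}$, except with probability $2/K$. Assume this, $\mathcal B$, and the conclusion of Lemma 5 for $Y$ and for $Y^T$. The total failure probability is at most $\pi_\kappa+6K^{-1/2}+2/K\le\pi_\kappa+1/\kappa$.

Put $C=AA_0^{-1}$ and $D=BB_0^{-1}$, so that $L_o=C(A_0B_0^T)D^T$. By (8), the $r\times n$ matrices $A_0B^TP_i$ and $D^TP_1$ have $r$-th singular value at least $K^{-11}$. In particular they have full row rank, and

$$C_{\{i\}}=(A_{\{i\}}B^TP_i)(A_0B^TP_i)^+,\qquad A_0B_0^T=(A_0B^TP_1)(D^TP_1)^+. \tag{11}$$

The matrices $C$ and $D$ and all factors in (11) have norm $\lesssim1$.

We use the following consequence of Wedin's bound [26]. If $X$ has $r$ rows, $\sigma_r(X)\ge a$ and $\|\hat X-X\|\le a/2$, then $\|\hat X^+-X^+\|\le4\|\hat X-X\|/a^2$. For large $c_0$, its hypothesis holds in each use below.

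The set $I$ contains $i$ and $1,\dots,r$. So (8) and the first identity in (11) give $\|\hat C-C\|\lesssim\delta^{1/6}$. In the same way, $\|\hat D-D\|\lesssim\delta^{1/6}$. The second identity then gives

$$\|(Y_0P_1)(\hat D^TP_1)^+-A_0B_0^T\|\lesssim\delta^{1/6}.$$

Multiplying the three approximations, we get $\|\hat L-L_o\|\le\kappa^{c\ell^3}\delta^{1/6}$ for an absolute $c$. This is at most $\delta^{1/7}$ if $c_0\ge42c$. ∎

## V. Limits and Applications

### A. Phase Transition in the Rank

The threshold of Theorem 1 is the true threshold of Algorithm 1 as $\delta\to0$.

**Proposition 1.** *Fix any $L_o$ of rank $r>mn/(m+n)$ and any rational $E_o$. For all sufficiently small $\delta$ and all $\|N\|\le\delta$, Algorithm 1 does not return $E_o$.*

*Proof.* Let $\Pi=\prod_{j\le n}\|b_j^*\|$. Multiply the first inequality of (L1) over all pairs $j\le n<i$. This gives $\Pi^m\le2^{mn\ell/4}(\delta^{-m}/\Pi)^n$, so $\Pi\le2^{mn/4}\delta^{-mn/\ell}$. If the output were $E_o$, then $b_1,\dots,b_n$ would generate $\mathbb W_\delta(E_o)$. By (3), we would have $\Pi\ge((\sigma_r(L_o)-\delta)/\delta)^r$. The two bounds conflict for small $\delta$. ∎

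**Remark 3.** The decomposition itself is unique for all $r<\min(m,n)$. Fix a non-zero rational $X$ and an $(r+1)\times(r+1)$ submatrix with a non-zero corner entry. The corresponding minor of $AB^T+X$ is a non-zero polynomial in $(A,B)$. To see this, let $AB^T$ equal $tI_r$ on the block complementary to the corner and zero elsewhere, and take $t$ large. There are countably many $X$. So under Assumption 1, almost surely no non-zero rational $X$ has $\operatorname{rank}(L_o+X)\le r$.

### B. Effect of the Precision

Corollary 1 needs $\|N\|$ to be exponentially small in $r$. We now show that inverse-polynomial noise is unlikely to be tractable.

Let $A\in\mathbb R^{m\times r}$ and $g\in\mathbb R^m$ be standard Gaussian, and let $u$ be a uniform unit vector, all independent. The *continuous learning with errors* problem, $\mathrm{CLWE}(r,m,\beta)$, asks to distinguish

$$(A,\ \sqrt r\,Au+\beta g \bmod 1)$$

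from $(A,y)$ with $y$ uniform modulo one and independent of $A$. Bruna, Regev, Song and Tang [27] prove the following, stated here in our normalization. If $m$ and $1/\beta$ are polynomial in $r$ and $\beta<1/3$, then an efficient distinguisher with constant advantage gives an efficient quantum algorithm that approximates worst-case lattice problems within polynomial factors. As usual for this problem, we suppress the truncation of real numbers.

**Theorem 3.** *Let $m\ge2r$ and $0<\beta\le10^{-5}/(mr)$. Let $L_o=10\sqrt r\,AB^T$ and $N=\beta G$, where $A$, $B$ and $G$ are independent and standard Gaussian. Let $E_o$ be the integer matrix that brings every entry of $Y$ into $[-1/2,1/2)$. Suppose that an algorithm recovers $E_o$ from $Y$ with probability at least $2/3$. Then one call to it and polynomial extra work solve $\mathrm{CLWE}(r,m,\beta)$ with advantage at least $1/2$.*

*Proof.* Given $(A,y)$, draw a standard Gaussian $t\in\mathbb R^r$. Let the first column of $Y$ be $y+10\sqrt r\,At$, reduced into $[-1/2,1/2)^m$. Generate the other columns from $A$ as in the statement, and run the algorithm. Put $\rho=100r\sqrt m$, $\eta=10\beta\sqrt m$, and

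$$\mathbb T=\{x\in\mathbb R^m:\ \|x\|\le\rho,\ \operatorname{dist}(x,\operatorname{range}A)\le\eta\}.$$

Accept if the output $\hat E$ is an integer matrix and the first column of $Y-\hat E$ lies in $\mathbb T$.

Under the distribution in the statement, the first column of $L_o+N$ has expected squared norm at most $200mr^2$. By Markov's inequality, applied to this column and to the first column of $N$, it lies in $\mathbb T$ with probability at least $0.97$. In the planted case, we have sampled that distribution with the first row of $B$ replaced by $t+u/10$. This changes the distribution by at most $1/20$ in total variation. So we accept with probability at least $2/3-0.03-0.05>0.58$.

In the uniform case, the first column of $Y$ is uniform and independent of $A$. Acceptance requires it to be congruent modulo $\mathbb Z^m$ to a point of $\mathbb T$. This has probability at most

$$\operatorname{vol}\mathbb T\le(2\rho)^r(2\eta)^{m-r}\le4\rho\eta\le0.04.\qquad ∎$$

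For $m=n=3r$, Corollary 1 solves the same instances in polynomial time when $\beta\le2^{-cr}$, for a large constant $c$. The errors in Theorem 3 are integers of polynomial size. The theorem makes no claim about errors restricted to three values.

### C. Applications

*1) The test problems of [1].* Let $L_o$ be an $n\times n$ matrix with the Gaussian factors of [1], and let $E_o$ have entries in $\{0,\pm\sigma\}$. For $\sigma=1$ and large $n$, rounding already separates the components, because the entries of $L_o$ have size about $\sqrt r/n$. Given polynomially many accurate bits, Theorem 1 covers every rational $\sigma$ of polynomial bit length, including amplitudes hidden among the entries of $L_o$. It applies for all $r<n/2$, all supports and all signs. The coherent errors of [1], which copy the signs of $L_o$, are included at every density. For an unknown real $\sigma$, Theorem 2 and Remark 1(b) give $r\le n/8-1$.

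*2) Tall matrices.* A matrix of vectorized frames often has many more rows than columns. If $m>n(n-1)$, then Theorem 1 applies to every rank $r\le n-1$. The precision condition remains essential: ordinary 8-bit video does not meet it.

*3) Folded and quantized data.* Observing $L_o$ modulo one is a case of (1) with an integer error that depends on $L_o$. Under the hypotheses of Theorem 1, the fractional parts of $L_o$ therefore determine its integer parts in polynomial time. Under the same hypotheses, a sum of a fixed-point matrix and a generic low rank correction, a form related to those used in model compression [28], reveals both summands.

## VI. Conclusion

For generic low rank matrices and high-precision data, quantization of the error can replace sparsity. Below rank $mn/(m+n)$, a graduated method removes every error with a bounded common denominator in polynomial time. It also certifies global optimality for the objective (2). A second method removes errors with few unknown real levels. These results concern lattice reduction and give no guarantee for the gradient iteration of [1].

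Two questions remain open. The first is whether rational errors can be removed efficiently for $mn/(m+n)\le r<\min(m,n)$, where the decomposition is still unique. The second is whether order $\min(m,n)/r$ distinct real values per row and column can be handled when all of them are chosen after seeing $L_o$.
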